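# Replacing Decisive Societies by Small Committees

Claude

*Autonomous unpublished manuscript*

**Abstract**

A society is α-decisive if each of its pairwise choices among $N$ alternatives is supported by at least a $\frac12+\alpha$ fraction of its members. A suitable sample of about $\alpha^{-2}\ln N$ members reproduces all these choices by majority vote. We ask whether a much smaller committee suffices when its members' orderings may be designed freely. We prove that some decisive societies require $\Omega(\alpha^{-2}\log N/\log\frac1\alpha)$ members. If the society is arbitrary and the committee must reproduce only its decisive choices, the answer is $\Theta(\alpha^{-2}\log N)$, so sampling is optimal up to a constant factor. Both results hold for all $\alpha\le 1/100$ and all $N$ above a fixed power of $1/\alpha$.

## 1 Introduction

Consider a large society whose members have linear orderings on $N$ alternatives, and which decides each pair by majority vote. Suppose that no vote is close: the winner always gets at least a $\frac12+\alpha$ fraction of the votes. Salant [12] calls such a society *α-decisive*. He proves that its choices can be PAC-learned from $O(\alpha^{-2}\log\frac1\alpha\cdot N)$ examples. This is linear in $N$, as it is for a committee of fixed size. He also observes that a random committee of $\alpha^{-2}\ln N$ members makes the same choices as the society with probability above one half.

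Is a decisive society, then, a small committee in disguise? We let a designer who knows the society invent the committee, using any orderings at all, and ask how much she can save over sampling. Denote by $D(\alpha,N)$ the committee size she needs in the worst case.

There are reasons to expect a saving. If $\alpha>1/6$, the society has no cyclic triangle, and one member suffices. At the other extreme, every tournament is induced by an α-decisive society with α of order $N^{-1/2}$ (Alon [2]). There the sampling bound has order $N\log N$, while Erdős and Moser [4] design a committee of $O(N/\log N)$ members. Moreover, Salant's bound and Sauer's lemma imply that α-decisive societies induce no more relations than there are committees of size $O(\alpha^{-2}\log\frac1\alpha)$. So the counting argument of Stearns [14] cannot even show that $D(\alpha,N)$ grows with $N$.

Our first result is that the designer saves at most a factor of order $\log\frac1\alpha$. Throughout, $\log$ is to base 2, and the constants in $O$, $\Omega$ and $\Theta$ are absolute.

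**Theorem 1.** There are constants $c,C>0$ such that for all $0<\alpha\le 1/100$ and $N\ge\alpha^{-C}$,
$$\frac{c\log N}{\alpha^2\log(1/\alpha)}\le D(\alpha,N)\le\frac{\ln N}{\alpha^2}+2 .$$

In particular, societies that take every decision by a majority of at least 51% need committees of size $\Theta(\log N)$ in the worst case.

Most societies have some close votes, and it is then natural to ask the committee to respect only the clear decisions. Denote by $R(\alpha,N)$ the committee size needed to reproduce all the choices of an arbitrary society that have support at least $\frac12+\alpha$. Here we find the exact order.

**Theorem 2.** There is a constant $C$ such that for all $0<\alpha\le1/100$ and $N\ge\alpha^{-C}$,
$$R(\alpha,N)=\Theta\left(\frac{\log N}{\alpha^2}\right).$$

By the Erdős–Moser theorem, a polynomial lower bound on $N$ is necessary in both statements.

The closest work on voting concerns a question that goes back to Shepardson and Tovey [13]: do $r$ members suffice whenever $\alpha\ge\frac1{2r}$? Chindelevitch and Harutyunyan [3] give counterexamples for $r=3$ and $r=5$. By Theorem 1, no function of α suffices.

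There is also related work in communication complexity. Göös, Harms and Riazanov [7] construct $N\times N$ Boolean matrices of constant randomized cost that need $\Theta(\sqrt{\log N})$ equality queries. Goh and Hatami use point–line incidence matrices to separate these two measures, and Adibelli and Tomon extend their construction to obtain an extreme separation (see [1, Section 1.3]). Our Proposition 3.1 is a version of the point–line construction, and for a single small α, Theorem 1 is a close relative of these results.

The main new point is that the costs $\alpha^{-2}$ and $\log N$ multiply. Counting relations cannot show this. Neither can the communication cost of the society's table of choices, which never exceeds $\log N+2$. Our results are analogous to the optimality of the Johnson–Lindenstrauss lemma [9], although a committee need preserve only the signs of the margins.

## 2 Preliminaries

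A *society* is a finite list of strict linear orderings on a set of alternatives. A *committee* is a society with an odd number of members. Adding two opposite orderings to a committee does not change its choices.

**Definition 2.1** *The choice of $u$ over $v$ is α-decisive if at least a $\frac12+\alpha$ fraction of the society ranks $u$ above $v$. A committee represents the society if it makes all of the society's α-decisive choices. The number $R(\alpha,N)$ is the least odd $r$ such that every society on $N$ alternatives is represented by an $r$-member committee. The number $D(\alpha,N)$ is defined in the same way for α-decisive societies.*

Sample $r\ge\alpha^{-2}\ln N$ members independently, with $r$ odd. By Hoeffding's inequality, they reverse a given decisive choice with probability at most $e^{-2\alpha^2r}\le N^{-2}$. Hence, as in [12],
$$D(\alpha,N)\le R(\alpha,N)\le\alpha^{-2}\ln N+2. \tag{1}$$

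Both lower bounds come from studying how a committee can treat one new alternative, which is also the setting of the searching problem in [12].

**Definition 2.2** *A pattern on a set $U$ is a partial function $p:U\to\{0,1\}$. A committee on $U$ realizes $p$ if a new alternative can be inserted into each of its orderings so that it loses to every $u$ with $p(u)=1$ and beats every $u$ with $p(u)=0$.*

**Definition 2.3** *A scheme on disjoint finite sets $U,Y$ consists of a rational number $0<\theta\le1$ and a random pair of functions $a:U\to\{\pm1\}$, $b:Y\to\{\pm1\}$, with rational probabilities. Let $K(u,y)=\mathbb E[a(u)b(y)]$. The pattern $p_y$ of $y\in Y$ equals $1$ where $K(u,y)\ge\theta/8$, equals $0$ where $K(u,y)\le\theta/24$, and is undefined elsewhere.*

**Proposition 2.4** *Consider a scheme with $|U|=n\ge2$, a probability distribution on $Y$, and an odd $r$. Suppose that every $r$-member committee on $U$ fails to realize $p_y$ with probability at least $1/n$. Then $R(\alpha,N)>r$ for all $\alpha\le\theta/100$ and $N\ge n+rn^3$. If all the patterns $p_y$ are defined everywhere, then also $D(\alpha,N)>r$.*

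**Proof.** Draw $rn^3$ independent elements of $Y$. The probability that some committee realizes all their patterns is at most $(n!)^re^{-rn^2}<1$. So there is a set $V\subseteq Y$ of size at most $rn^3$ whose patterns are not all realized by any one $r$-member committee.

Fix an ordering $O$ of $U\cup V$ that places $V$ above $U$. Generate a random ordering as follows.

- With probability $0.04\,\theta$, use $O$.
- With probability $0.04(1-\theta)$, use a uniformly random ordering.
- With probability $0.96$, draw $(a,b)$ and split the alternatives by sign into the classes $U^+,V^+,U^-,V^-$. List the classes in a uniformly random cyclic rotation of this sequence, and order each class by $O$.

All the probabilities are rational, so this distribution describes a society.

A class precedes its cyclic successor in three of the four rotations, and precedes the opposite class in two. Hence a pair inside $U$ or inside $V$ is ranked as in $O$ by at least a $\frac12+0.02\,\theta$ fraction of the society. The fraction ranking $u\in U$ above $v\in V$ is
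$$\tfrac12+0.24\,K(u,v)-0.02\,\theta .$$
This is at least $\frac12+\frac\theta{100}$ if $p_v(u)=1$, and at most $\frac12-\frac{\theta}{100}$ if $p_v(u)=0$. Bring the number of alternatives up to $N$ by adding new ones, in a common order, at the bottom of all the orderings.

A committee representing this society, restricted to $U$, realizes $p_v$ for every $v\in V$. It therefore has more than $r$ members. If the patterns are defined everywhere, the society is α-decisive. □

## 3 Representing decisive societies

### 3.1 Points and lines

We use a system of points and lines in which incidence can be detected by random signs. The following proposition is proved in Appendix A. We identify a line with the set of its points.

**Proposition 3.1** *For every sufficiently large $M$ there are a set $P$ of at most $M$ points, a set $\Lambda$ of lines, a distribution $\nu$ on $\Lambda$, and a number $\Delta\ge\frac14M^{1/512}$ with the following properties.*

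1. *Two distinct points lie on at most one common line.*
2. *Every line has at least $\Delta$ points and has probability at most $1/\Delta$.*
3. *If $1\le H\le2|P|$ and $P$ is partitioned into at most $H$ classes of size at most $2|P|/H$, then*
$$\mathbb E_{\ell\sim\nu}\ \max_{\text{classes }S}\frac{|\ell\cap S|}{|\ell|}\le13H^{-1/64}.$$
4. *There is a random pair $a:P\to\{\pm1\}$, $b:\Lambda\to\{\pm1\}$, with rational probabilities, such that $\mathbb E[a(u)b(\ell)]$ equals $1/8$ if $u\in\ell$ and lies in $[0,1/24]$ otherwise.*

Let $k$ be odd. Let $U$ consist of $k$ disjoint copies of $P$, called *blocks*, and let $Y=\Lambda^k$. Take independent copies $(a_j,b_j)$, $1\le j\le k$, of the pair in property 4. Multiplying both functions in each pair by an independent random sign, we may assume that every $b_j(\ell)$ is unbiased. For $u$ in block $j$ and $y=(\ell_1,\dots,\ell_k)$, define
$$a(u)=a_j(u),\qquad b(y)=\operatorname{sign}\big(b_1(\ell_1)+\dots+b_k(\ell_k)\big).$$
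The $k-1$ summands other than the $j$-th cancel with probability
$$\theta=\binom{k-1}{(k-1)/2}2^{-(k-1)}\ge\frac1{\sqrt{2k}} .$$
By symmetry of their sum, $K(u,y)=\theta\,\mathbb E[a_j(u)b_j(\ell_j)]$. We obtain a scheme with parameter θ whose patterns are defined everywhere: for $u$ in block $j$, we have $p_y(u)=1$ if and only if $u\in\ell_j$.

### 3.2 The lower bound

A committee member votes in all the blocks at once. The next proposition limits what can be gained from this.

**Proposition 3.2** *Suppose that $\log\Delta\ge12$ and*
$$r\le\frac{k\log\Delta}{5000\log(2k)}.$$
*If $\ell_1,\dots,\ell_k$ are drawn independently from ν, then any given $r$-member committee on $U$ realizes $p_y$ with probability at most $1/2$.*

**Proof.** The idea is to record the position of the new alternative only roughly, using $O(\log 2k)$ bits per member. In most blocks, a few more bits reveal two points of the line, and hence the whole line. The rough record thus carries a constant fraction of $k\log\Delta$ bits of information, which forces $r$ to be large.

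Fix the committee. For every $y$, fix an insertion of a new alternative, choosing one that realizes $p_y$ when this is possible.

*Step 1: Sketches.* Let $2^{L-1}\le|P|<2^L$. For $u$ in block $j$, let $w_i(u)$ be the number of points of that block that member $i$ ranks below $u$. Let $q_{ij}(y)$ be the number of points of block $j$ that he ranks below the new alternative. Write these numbers with $L$ binary digits, the most significant first.

Member $i$ prefers $u$ to the new alternative exactly when $w_i(u)\ge q_{ij}(y)$. A prefix of $q_{ij}(y)$ *settles* this vote if it has length $L$ or differs from the prefix of $w_i(u)$ of the same length. In that case the prefix and $u$ determine the vote.

Put $t_0=\lceil1000\log(2k)\rceil$. The *sketch* of $y$ consists of the first $\min\{t_0,L\}$ digits of all the numbers $q_{ij}(y)$. As the new alternative moves up through the ordering of member $i$, each of his $k$ prefixes changes at most $2^{t_0}-1$ times. So there are at most $(k2^{t_0})^r$ sketches.

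*Step 2: Few further digits are needed.* The *excess* of a point $u$ in block $j$ is the total number of digits of $q_{1j}(y),\dots,q_{rj}(y)$, beyond the sketch, needed to settle all $r$ votes on $u$. For $t_0\le t<L$, digit $t+1$ of $q_{ij}(y)$ is needed exactly when its first $t$ digits agree with those of $w_i(u)$.

Draw $y$, and then draw $u$ uniformly from $\ell_j$. The first $t$ digits of $w_i$ partition block $j$ into at most $2^t$ classes of size at most $2^{L-t}\le2|P|/2^t$. By property 3, the probability of agreement is at most $13\cdot2^{-t/64}$, however $q_{ij}$ depends on $y$. The expected excess is therefore at most
$$13r\sum_{t\ge t_0}2^{-t/64}\le1300\,r\,(2k)^{-15}\le\frac s{16},\qquad\text{where } s=\frac r{k^2}.$$

Call block $j$ *good* for $y$ if at least half the points of $\ell_j$ have excess at most $s$. By Markov's inequality, a given block fails to be good with probability at most $1/8$. By Markov's inequality again, with probability at least $3/4$, at least $k/2$ blocks are good.

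*Step 3: Short lists of lines.* A *refinement* is a list of $r$ binary strings of total length at most $s$. Give a list of total length $l$ the weight $(4k)^{-l}$. The lists of all lengths have total weight $(1-\frac1{2k})^{-r}$, so the number of refinements is at most
$$(4k)^s\Big(1-\frac1{2k}\Big)^{-r}\le2^{2r/k}\cdot2^{r/k}=:Q .$$
Our assumptions give $Q<\Delta/2$.

Fix a sketch σ, a block $j$ and a refinement τ. Append the strings of τ to the $r$ prefixes that σ gives for block $j$, disregarding τ if a result is longer than $L$. Let $Z(\sigma,j,\tau)$ be the set of points in block $j$ for which these extended prefixes settle all the votes, with a majority in favor of the point. Call a line a *candidate* for $(\sigma,j)$ if it contains some set $Z(\sigma,j,\tau)$ of size at least two. By property 1, there are at most $Q$ candidates.

Suppose that $p_y$ is realized, $y$ has sketch σ, and block $j$ is good. More than $Q$ points of $\ell_j$ have excess at most $s$. For each of them, the digits needed beyond the sketch form a refinement. Two of these points give the same refinement τ, and both lie in $Z(\sigma,j,\tau)$. The extended prefixes are true prefixes of the numbers $q_{ij}(y)$, so every point of $Z(\sigma,j,\tau)$ beats the new alternative and hence lies on $\ell_j$. Thus $\ell_j$ is a candidate for $(\sigma,j)$.

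*Step 4: A union bound.* For a fixed σ, the lists of candidates do not depend on $y$. By property 2 and independence, the probability that $\ell_j$ is a candidate for $(\sigma,j)$ for at least $k/2$ indices $j$ is at most $2^k(Q/\Delta)^{k/2}$. So the probability that $p_y$ is realized and at least $k/2$ blocks are good is at most
$$(k2^{t_0})^r\,2^k\,(Q/\Delta)^{k/2}.$$
The logarithm of this expression is at most
$$1004\,r\log(2k)+k-\tfrac k2\log\Delta\le k-\tfrac k4\log\Delta\le-2 .$$
Together with Step 2, this shows that $p_y$ is realized with probability at most $\frac14+\frac14$. □

**Proof of Theorem 1.** The upper bound is (1). For the lower bound, note that $N\ge100^C$, so taking $C$ large makes $N$ as large as we need.

Let $k$ be the largest odd integer not exceeding $\max\{1,\alpha^{-2}/20000\}$. Then $k=\Omega(\alpha^{-2})$ and $2k\le\alpha^{-2}$. Also $\theta\ge100\alpha$, including when $k=1$, where $\theta=1$. Apply Proposition 3.1 with $M=N^{1/4}$, so that $\log\Delta=\Omega(\log N)$ and $n=|U|\le kN^{1/4}$.

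Let $r=D(\alpha,N)$. By (1) and $\alpha^{-1}\le N^{1/C}$, we have $n+rn^3\le N$. If $r$ satisfied the inequality in Proposition 3.2, then Proposition 2.4 would give $D(\alpha,N)>r$. Consequently,
$$r>\frac{k\log\Delta}{5000\log(2k)}=\Omega\left(\frac{\log N}{\alpha^2\log(1/\alpha)}\right).\qquad\square$$

## 4 Representing the decisive choices of arbitrary societies

The previous proof charges each member $O(\log\frac1\alpha)$ bits. When close votes may be ignored, we can use random alternatives and reduce this charge to a constant.

### 4.1 Definitions

In this section, entropy, mutual information and relative entropy are measured with natural logarithms. Let $\mathbb P_\rho$ be the distribution of $x,y\in\{\pm1\}^d$ in which the pairs of corresponding coordinates are independent, and each pair consists of unbiased signs with correlation ρ. Under $\mathbb P_0$, the vectors $x$ and $y$ are independent and uniform. Fix $0<\rho\le1/2$.

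We use two known results. The first follows from the two-function hypercontractivity theorem with both exponents equal to $3/2$ (see [10, Chapters 9 and 10]).

**Theorem 4.1** *For all $f,g:\{\pm1\}^d\to[0,1]$, we have $\mathbb E_\rho[f(x)g(y)]\le(\mathbb Ef\cdot\mathbb Eg)^{2/3}$.*

**Theorem 4.2** (Hadar, Liu, Polyanskiy and Shayevitz [8, inequality (10)]) *Suppose that Alice holds $x$, Bob holds $y$, and they interactively exchange at most $l$ bits, using private randomness. The relative entropy of the transcript under $\mathbb P_\rho$ with respect to the transcript under $\mathbb P_0$ is at most $\rho^2l$.*

Let $G(x,y)=1$ if $\langle x,y\rangle\ge\rho d/2$, let $G(x,y)=0$ if $\langle x,y\rangle\le\rho d/6$, and leave $G$ undefined otherwise.

**Definition 4.3** *An $r$-labelling is a pair of randomized maps $x\mapsto A\in\mathbb Z^r$ and $y\mapsto B\in\mathbb Z^r$, with finite ranges and independent randomness. Its output is $1$ if $A_i\ge B_i$ for a majority of the indices $i$, and $0$ otherwise. It errs if $G(x,y)$ is defined and differs from the output. Its error is the probability of this event under $\mathbb P_0$.*

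### 4.2 From committees to labellings

A designer sees all the alternatives before ranking any of them, whereas a labelling treats each vector separately. We remove this difference by conditioning on a few alternatives, as in the correlation rounding method (see [11]).

**Proposition 4.4** *Let $n=m^2$, where $m\ge2$ is an integer. Suppose that for all $x^1,\dots,x^n\in\{\pm1\}^d$, some $r$-member committee on $\{1,\dots,n\}$ realizes the pattern $u\mapsto G(x^u,y)$ for all but at most a $1/n$ fraction of the vectors $y$. Then there is an $r$-labelling with error at most*
$$\frac1n+\sqrt{\frac{r\ln(n+1)}m}.$$

**Proof.** Fix such a committee for every sequence of vectors. For every $y$, fix an insertion, choosing one that realizes the pattern when possible. Draw $x^1,\dots,x^n,y$ independently and uniformly. Let $A^u_i$ be the number of elements of $\{1,\dots,n\}$ that member $i$ ranks below $u$, and let $B_i$ be the number he ranks below the new alternative. Each of the vectors $A^u$ and $B$ has at most $e^h$ possible values, where $h=r\ln(n+1)$. For each $u$, the output computed from $A^u$ and $B$ errs on $(x^u,y)$ with probability at most $1/n$.

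Reindex the pairs $Z^u=(x^u,A^u)$ by an independent uniform permutation. The statements above remain true, and the sequence $Z^1,\dots,Z^n$ is now exchangeable. The $x^u$ are still independent and uniform, and $y$ is independent of the whole sequence. Put $W^u=(Z^1,\dots,Z^{u-1})$. By the chain rule,
$$\sum_{u=1}^mI(Z^u;y,B\mid W^u)=I(Z^1,\dots,Z^m;B\mid y)\le h .$$
Fix $u\le m$ whose summand is at most $h/m$, and write $W=W^u$.

The vectors $x^u,\dots,x^n$ are independent, and by exchangeability they all have the same mutual information with $W$. They are also independent of $x^1,\dots,x^{u-1}$, and the rest of $W$ has entropy at most $(u-1)h$. Therefore
$$(n-u+1)\,I(x^u;W)\le I(x^u,\dots,x^n;W)\le(u-1)h .$$
This gives $I(x^u;W)\le h/m$.

Compare the true distribution of $(W,x^u,A^u,y,B)$ with the following one. Draw $W$, and draw $x,y$ uniformly and independently of it and of each other. Draw $A$ from the conditional distribution of $A^u$ given $W$ and $x^u=x$, taking $A=0$ if that condition has probability zero. Independently, draw $B$ from its conditional distribution given $W$ and $y$.

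Since $y$ is independent of $W$ under the true distribution, the relative entropy of the true distribution with respect to the new one equals
$$I(Z^u;y,B\mid W)+I(x^u;W)\le 2h/m .$$
By Pinsker's inequality, their total variation distance is at most $\sqrt{h/m}$. So the output errs under the new distribution with probability at most $1/n+\sqrt{h/m}$. Fixing the best value of $W$ gives the required labelling. □

### 4.3 Accurate labellings are long

**Proposition 4.5** *Let $\kappa=\rho^2d$ exceed a sufficiently large absolute constant. If an $r$-labelling has error at most $e^{-2\kappa}$, then $r\ge d/20000$.*

**Proof.** We first show that under $\mathbb P_\rho$, Alice and Bob can compute the output with fewer than $10r$ bits on average.

Alice draws $A$ and independent uniform numbers $\xi_i\in[0,1)$, and Bob draws $B$. Let $F_i$ be the distribution function of $A_i+\xi_i$ when $x$ is uniform. It is continuous, so $S_i=F_i(A_i+\xi_i)$ is uniform on $[0,1]$. Put $T_i=F_i(B_i)$. We have $S_i\ne T_i$ almost surely under $\mathbb P_0$, and hence also under $\mathbb P_\rho$. By monotonicity of $F_i$, almost surely $A_i\ge B_i$ if and only if $S_i>T_i$. To compare these two numbers, the players exchange their binary digits until the first disagreement, writing $1$ as $0.11\ldots$.

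For $w\in\{0,1\}^t$, let $f_w(x)$ be the probability, given $x$, that the digits of $S_i$ begin with $w$. Define $g_w(y)$ similarly for $T_i$. Then $\mathbb Ef_w=2^{-t}$ and $\sum_w\mathbb Eg_w=1$. By Theorem 4.1 and concavity, the first $t$ digits agree under $\mathbb P_\rho$ with probability
$$\sum_w\mathbb E_\rho[f_w(x)g_w(y)]\le2^{-2t/3}\sum_w(\mathbb Eg_w)^{2/3}\le2^{-t/3}.$$
One comparison thus uses at most $2\sum_{t\ge0}2^{-t/3}<10$ bits on average.

Stop the protocol after $100r$ bits. Say that it *accepts* if all the comparisons are complete and the output is $1$. This event is determined by the transcript.

Under $\mathbb P_0$, Hoeffding's inequality gives $G(x,y)=0$ except with probability $e^{-\kappa/72}$. The protocol therefore accepts with probability at most $e^{-\kappa/72}+e^{-2\kappa}\le2e^{-\kappa/72}$.

Under $\mathbb P_\rho$, we have $G(x,y)=1$ except with probability $e^{-\kappa/8}$, and the protocol is cut short with probability at most $1/10$. The likelihood ratio of $\mathbb P_\rho$ to $\mathbb P_0$ has second moment $(1+\rho^2)^d\le e^\kappa$ under $\mathbb P_0$. By the Cauchy–Schwarz inequality, the labelling errs under $\mathbb P_\rho$ with probability at most $e^{-\kappa/2}$. For large κ, the protocol thus accepts with probability at least $1/2$.

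If an event has probabilities $p$ and $q$ under two distributions, the relative entropy of the first with respect to the second is at least $p\ln(1/q)-\ln2$. Theorem 4.2 now gives
$$100r\rho^2\ge\frac\kappa{144}-2\ge\frac{\kappa}{200},$$
which is the claim. □

**Proof of Theorem 2.** The upper bound is (1). Let $r=R(\alpha,N)$, and choose a rational θ with $100\alpha\le\theta\le\min\{1,200\alpha\}$. Put
$$\rho=\theta/4,\qquad m=\lfloor N^{1/8}\rfloor,\qquad n=m^2,\qquad d=\left\lfloor\frac{\ln m}{10\rho^2}\right\rfloor .$$
For large $C$, the number $\kappa=\rho^2d$ is large. Moreover, (1) gives $n+rn^3\le N$ and $r\ln(n+1)\le\sqrt m$.

Any vectors $x^1,\dots,x^n$ define a scheme on $U=\{1,\dots,n\}$ and $Y=\{\pm1\}^d$: choose a uniform coordinate $j$, and let $a(u)=x^u_j$ and $b(y)=y_j$. Here $K(u,y)=\langle x^u,y\rangle/d$, so $p_y(u)=G(x^u,y)$.

Since $R(\alpha,N)=r$, the hypothesis of Proposition 2.4 fails for each of these schemes, with $y$ uniform. Hence the hypothesis of Proposition 4.4 holds. We obtain an $r$-labelling with error at most
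$$2m^{-1/4}\le m^{-1/5}\le e^{-2\kappa}.$$
By Proposition 4.5, $r\ge d/20000=\Omega(\alpha^{-2}\log N)$. □

## 5 Concluding remarks

Ease of learning does not imply a simple explanation of behavior. Following [12], think of the members as the criteria of a single decision-maker. If 51% of her criteria support each of her choices, an observer can approximately predict her from $O(N)$ examples. Yet every exact account of her choices as a majority of criteria may need $\Omega(\log N)$ of them, even if the criteria are invented for the purpose.

The lower bounds use only the fact that the committee's choice is a fixed function of its $r$ votes. They therefore hold for any rule on $r$ votes that is specified before the society is chosen.

Two questions remain open. First, we have not determined whether the factor $\log\frac1\alpha$ in Theorem 1 can be removed. By Theorem 2, any method that beats sampling by more than a constant factor must exploit the absence of close votes. Second, $D(\alpha,N)$ equals $1$ for $\alpha>1/6$ and grows logarithmically in $N$ for every fixed $\alpha\le1/100$. We do not know where the growth begins, or whether a committee of bounded size can represent every society that always decides by a two-thirds majority.

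## Appendix

### A Proof of Proposition 3.1

As noted in the introduction, the use of point–line incidences follows Goh and Hatami (see [1]). We work over a function field, where products can be checked by evaluation, as in algebraic geometry codes. This gives the explicit constants in property 4.

The tower of Garcia and Stichtenoth [6] provides, for every $h=8,8^2,8^3,\dots$, a function field over $\mathbb F_{64}$ with genus less than $h$ and at least $7h$ rational places. Take the largest such $h$ with $64^{4h}\le M$. Then $64^{32h}>M$.

*Step 1: The incidence relation.* Fix one rational place, and a set $\mathcal P$ of $7h-1$ others. Put $t=9h/8$. Let $W_1$ and $W_2$ be the spaces of functions with no pole outside the fixed place, and a pole of order at most $t$ and $2t$, respectively, at that place. We have $\dim W_1\le t+1$ and $\dim W_2\le 2t+1$, and the Riemann–Roch theorem gives $\dim W_1\ge t-h$. Hence
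$$|W_1|\ge64^{h/8},\qquad M_0:=|W_1||W_2|\le64^{3t+2}\le64^{4h}.$$
The product of two elements of $W_1$ lies in $W_2$. A nonzero element of $W_2$ vanishes at no more than $2t\le|\mathcal P|/3$ places.

Index both the points and the lines by $W_1\times W_2$. The point $(x,x')$ lies on the line $(z,z')$ if
$$x'+zx+z'=0 .$$
Every line has $|W_1|$ points. Two distinct points on a line have different first coordinates, so they determine $z$ and then $z'$. This proves property 1.

*Step 2: The random signs.* Let $\chi(w)=(-1)^{\operatorname{Tr}w}$, where $\operatorname{Tr}$ is the trace from $\mathbb F_{64}$ to $\mathbb F_2$. In any basis over $\mathbb F_2$, put $\varphi(w)=(-1)^{w_1w_2+w_3w_4+w_5w_6}$. Each Fourier sum of φ is a product of three sums equal to $\pm2$. Thus
$$\sum_w\varphi(w)\chi(\xi w)=8\psi(\xi)$$
for some function $\psi:\mathbb F_{64}\to\{\pm1\}$.

Choose $\pi\in\mathcal P$ and $\tau,w\in\mathbb F_{64}$ independently and uniformly. Define
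$$a(x,x')=\varphi\big(x(\pi)+w\big)\,\chi\big(\tau x'(\pi)\big),\qquad b(z,z')=\psi\big(\tau z(\pi)\big)\,\chi\big(\tau z(\pi)w+\tau z'(\pi)\big).$$
The average of their product over $w$ is $\frac18\chi\big(\tau\cdot(x'+zx+z')(\pi)\big)$. Averaging over τ and π gives one eighth of the fraction of places in $\mathcal P$ at which $x'+zx+z'$ vanishes. This proves property 4.

*Step 3: A dense part.* Properties 1 and 4 survive the deletion of points and lines. We obtain the other two by a density argument in the style of Erdős and Simonovits [5].

Let $\eta=1/64$. Among the nonempty induced subgraphs of the incidence graph, choose one maximizing $e/v^{1+\eta}$, where $e$ and $v$ are its numbers of edges and vertices. Let $P$ and Λ be its points and lines. Put $\Delta=e/v$ and $\nu(\ell)=|\ell|/e$, where a line now contains only its points in $P$. Comparison with the whole graph gives
$$\Delta\ge\frac{M_0|W_1|}{(2M_0)^{1+\eta}}\ge\tfrac14\,64^{h/16}\ge\tfrac14M^{1/512}.$$

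By maximality, any set of at most $\beta v$ vertices spans at most $\beta^{1+\eta}e$ edges. Deleting one vertex therefore leaves at most $(1-1/v)e$ edges, so every degree is at least Δ. Every degree is at most $v$, so $\nu(\ell)\le1/\Delta$. This proves property 2.

Finally, consider a partition as in property 3. Assign each line to a class containing the largest number of its points. Split the lines assigned to each class into groups of size $\lceil2v/H\rceil\le4v/H$, with at most one smaller group per class. There are at most $2H$ groups in all. A group together with its class has at most $6v/H$ vertices. Hence
$$\sum_{\ell\in\Lambda}\max_S|\ell\cap S|\le2H\Big(\frac6H\Big)^{1+\eta}e\le13H^{-\eta}e .$$
Dividing by $e$ gives property 3. □
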